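\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumerate}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Alignment Games in Higher Dimensions: The Effect of the Boundary}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent In an alignment game, a Hider and a Searcher each choose a set, and the Searcher pays for both parts of the symmetric difference. The continuous game has been studied on the circle and the interval. We study it in $\R^d$, for sets of fixed volumes and constant cost and penalty rates.

Suppose each player chooses from a translation-invariant family of shapes of bounded diameter and perimeter, and that the Fourier transforms in the two families have the same common real zeros. This holds whenever the families coincide, and for the congruent copies of any two convex polytopes when $d\ge2$. We prove a two-term law for the value on a large $C^1$ domain, and also on a large convex domain if the families coincide. The formula for the circle remains valid once the volume of the domain is corrected by a surface integral, up to an error of smaller order. The integrand is the value of a game on the half-line. For translates of one convex body we determine exactly when it vanishes. Without the condition on zeros the law can fail.

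We also solve one game exactly. If the players choose axis-parallel boxes of any sufficiently small prescribed volumes in a cube of dimension $d\ge2$, then, unlike on the interval, the boundary has no effect on the value.
\end{abstract}

\section{Introduction}

A controlled burn, or the treatment of an infested field, can go wrong in two ways. It can cover ground that needed nothing, and it can miss ground that needed attention. Gerum and Lidbetter (2025) modeled this by {\em alignment games}. A Hider chooses a set $H$, a Searcher chooses a set $S$, and the Searcher pays a cost for $S\setminus H$ and a penalty for $H\setminus S$.

Their continuous games are one-dimensional. On a circle of length 1, each player can cover all points with equal probability. For arcs of lengths $\alpha$ and $\beta$, cost rate $c$ and penalty rate $\pi$, the value is therefore
\begin{equation}\label{eq:circle}
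c\beta(1-\alpha)+\pi\alpha(1-\beta).
\end{equation}
On an interval the endpoints generally prevent this. Gerum and Lidbetter solved the interval game for equal lengths, and observed that its value approaches that of the circle as the sets shrink. Most regions of interest have two or three dimensions, and their boundaries are curves or surfaces. This paper asks what such a boundary does to the game.

We give two answers. The first is a general asymptotic law (Theorem~\ref{thm:main}). We express the value on a domain $Q$ through an {\em effective volume} $N(Q)$, which would be the true volume if there were no boundary. Suppose the players' families of shapes are {\em matched}, meaning that their Fourier transforms have the same common real zeros. Then, for a $C^1$ domain dilated by a large factor $L$,
\[
N(LQ)=L^d|Q|-L^{d-1}\int_{\partial Q}\gamma(n)\,d\sigma+o(L^{d-1}),
\]
where $\gamma$ depends only on the shapes and on the outer normal $n$. Players with the same family are always matched, and for them the law also holds on every convex body. The absence of a surface term on the interval turns out to be exceptional. For translates of a convex body, $\gamma(n)$ is positive unless the body's face with normal $n$ is a largest section in that direction (Theorem~\ref{thm:gamma}).

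The second answer is exact (Theorem~\ref{thm:box}). In a unit cube of dimension at least 2, let the players choose axis-parallel boxes of volumes $\alpha$ and $\beta$, with any proportions. For all sufficiently small $\alpha$ and $\beta$, the value is precisely~\eqref{eq:circle}. We construct a random box that covers almost every point with the same probability. In the square, a strategy with finite support can do this only when $1/\alpha$ is an integer.

Alignment games belong to the {\em geometric games} of Ruckle (1983). With fixed volumes only the overlap of the two sets matters. The overlap game for intervals goes back to Ruckle, and its discrete version was solved by Baston, Bostock and Ferguson (1989). In higher dimensions, Garrec (2019) found leading-order asymptotics for hiding games with a small detection radius. The duality between covering and packing that we use is of the kind studied by Artstein-Avidan and Slomka (2015). The closest expansions with a surface term that we know concern the {\em magnitude} of a domain (Gimperlein and Goffeng, 2021). There the kernel is exponential and weights may be negative, so the problem is linear. We know of no earlier surface law for overlap games, where strategies must be non-negative and are constrained by inequalities.

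The result on boxes is related to the universal chord theorem of L\'evy (1934). A length $\alpha$ has the property that every function of mean zero on $[0,1]$ has integral zero on some interval of that length if and only if $1/\alpha$ is an integer. Analogous questions have been studied for graphs (Javaheri, 2007) and for convex sets (Akopyan and Karasev, 2013). Our proof uses the mechanism of the three squares theorem of Berenstein and Taylor (1977), and the obstruction to finite support uses the valuation method of Monsky (1970).

Section~\ref{sec:def} defines the game. Section~\ref{sec:large} proves the surface law and examines its integrand. Section~\ref{sec:box} solves the game with boxes, and can be read independently of Section~\ref{sec:large}.

\section{Game Definition}\label{sec:def}

We write $|A|$ for volume, $\phi_A=1_A/|A|$, and $\ip{u}{v}=\int uv$. A {\em family of shapes} is a non-empty, translation-invariant collection of compact subsets of $\R^d$ of a common positive volume. Each member $A$ must be the closure of its interior, and for some constants $D$ and $\Lambda$ all members must satisfy
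\begin{equation}\label{eq:shape}
\operatorname{diam}A\le D,\qquad |A\triangle(A+z)|\le\Lambda|z|\quad(z\in\R^d).
\end{equation}
The second condition bounds the perimeter. For convex bodies it follows from the first. By the Kolmogorov--Riesz criterion, the indicators of the members lying in a bounded region form a totally bounded subset of both $L^1$ and $L^2$.

The Hider has a family $\cA$ of volume $\alpha$ and the Searcher has a family $\cB$ of volume $\beta$. In the game on a compact set $Q$, he chooses $H\in\cA$ and she chooses $S\in\cB$, both contained in $Q$. For constants $c,\pi>0$, she minimizes and he maximizes
\[
P(H,S)=c|S\setminus H|+\pi|H\setminus S|=c\beta+\pi\alpha-(c+\pi)|H\cap S|.
\]
The minimax theorem, applied to finite nets, shows that the game has a value $V(Q)$ and has finitely supported $\eps$-optimal strategies. We define the {\em effective volume} $N(Q)\in(0,\infty]$ by
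\[
V(Q)=c\beta+\pi\alpha-(c+\pi)\frac{\alpha\beta}{N(Q)}.
\]
Formula~\eqref{eq:circle} corresponds to $N=1$. A smaller effective volume favors the Searcher.

It is convenient not to normalize mixed strategies. A Searcher {\em density} is a function $p=\int\phi_S\,d\mu(S)$, where $\mu$ is a finite measure on her pure strategies. Its {\em mass} is $\int p$. Hider densities are defined in the same way. A Searcher density $p$ is a {\em cover} if $\ip{p}{\phi_H}\ge1$ for every Hider strategy $H$. A Hider density $q$ is a {\em packing} if $\ip{q}{\phi_S}\le1$ for every Searcher strategy $S$. After normalization, $p$ has expected overlap $\alpha\beta\ip{p}{\phi_H}/\int p$ with $H$, and similarly for $q$. Hence
\begin{equation}\label{eq:dual}
N(Q)=\inf_{\text{covers}}\int p=\sup_{\text{packings}}\int q.
\end{equation}

Finally, let $Z(\cA)$ be the set of $\xi\in\R^d$ at which the Fourier transform $\widehat{\phi_A}(\xi)$ vanishes for every $A\in\cA$. We say the families are {\em matched} if $Z(\cA)=Z(\cB)$.

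Equal families are matched. For a second example, recall that every convex polytope in $\R^d$, $d\ge2$, has the {\em Pompeiu property}: a continuous function whose integral vanishes on all congruent copies of the polytope is zero (Williams, 1981; Machado and Robins, 2023). Applied to $e^{-i\xi\cdot x}$, this shows that $Z$ is empty for the family of these copies. So the congruent copies of any two convex polytopes are matched, whatever their sizes.

\section{Alignment Games in Large Domains}\label{sec:large}

A {\em $C^1$ domain} is the closure of a bounded open set with $C^1$ boundary. We write $\sigma$ for surface measure and $n(x)$ for the outer unit normal.

\begin{theorem}\label{thm:main}
Let $\cA$ and $\cB$ be matched families of shapes. There is a continuous function $\gamma$ on the unit sphere such that, as $L\to\infty$,
\begin{equation}\label{eq:main}
N(LQ)=L^d|Q|-L^{d-1}\int_{\partial Q}\gamma(n(x))\,d\sigma(x)+o(L^{d-1})
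\end{equation}
for every $C^1$ domain $Q$. If $\cA=\cB$, then \eqref{eq:main} also holds for every convex body $Q$.
\end{theorem}

Neither hypothesis can simply be removed. With different families, the Hider may fit into a corner that the Searcher cannot reach. To see that unmatched families can fail, let the Hider use intervals of length 1 and the Searcher intervals of length 2 in $[0,L]$. If $L$ is an even integer, both can tile, so $N=L$. If $L=2k+1$, then $2\sum_{i=0}^k1_{[2i,2i+1]}$ is a packing, so $N\ge L+1$. Thus $L-N$ has no limit. The two ends of the interval influence each other at any distance.

The main step of the proof, in Subsection~\ref{sec:half}, shows that this does not happen for matched families. Subsection~\ref{sec:curved} passes to curved boundaries, and Subsection~\ref{sec:gamma} studies $\gamma$.

\subsection{Half-Line}\label{sec:half}

Near a flat boundary, a player can randomize uniformly in the directions parallel to it. A shape is then described by the distribution of its volume in depth, which leads to the following model.

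A {\em profile} is a probability density $f$ on $\R$ whose support has minimum $0$ and maximum $w_f\le D$. Write $f^s(t)=f(t-s)$ and $\tilde f(t)=f(-t)$, so that $(v*\tilde f)(s)=\ip{v}{f^s}$. The Hider has a class $F$ of profiles and the Searcher has a class $G$. Both are uniformly bounded, and totally bounded in $L^2$. Let $Z(F)$ and $Z(G)$ be the sets of common real zeros of their Fourier transforms. Fix $f_0\in F$ and $g_0\in G$.

A Searcher {\em layer} is a finite sum $p=\sum_{i\ge0}\mu_i*g_i$, where $g_i\in G$ and the $\mu_i$ are non-negative, locally finite measures on $[0,\infty)$. We require that, beyond some depth $R$, the measure $\mu_0$ is Lebesgue measure and the others vanish. Thus $p=1$ beyond $R+D$. The {\em deficit} of $p$ is
\[
\Delta(p)=\int_0^\infty(1-p).
\]
The layer is {\em covering} if $\ip{p}{f^s}\ge1$ for all $f\in F$ and $s\ge0$. Hider layers $q$ are defined in the same way from $F$, and are {\em packing} if $\ip{q}{g^s}\le1$ for all $g\in G$ and $s\ge0$.

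Both kinds exist. For a large constant $C$, take
\begin{equation}\label{eq:base}
q_*=1_{[0,\infty)}*f_0,\qquad p_*=\big(1_{[0,\infty)}+C1_{[0,2D]}\big)*g_0.
\end{equation}
Indeed, $q_*\le1$ everywhere and $p_*\ge1$ beyond $D$. Also, there is a $t_0>0$ such that each $f\in F$ has at least half its mass beyond $t_0$. So for $0\le s\le D$ we have $\ip{p_*}{f^s}\ge\frac C2\int_0^{t_0}g_0\ge1$.

If $p$ is covering and $q$ is packing, then $\int q(1-p)\le0\le\int p(1-q)$, and therefore
\begin{equation}\label{eq:weak}
\Delta(p)\le\int_0^\infty(1-p)(1-q)\le\Delta(q).
\end{equation}
We regard the middle term as the payoff of a game on the half-line, with the Searcher maximizing. Let $\underline\gamma$ be the supremum of $\Delta$ over covering layers, and let $\overline\gamma$ be its infimum over packing layers. Both are finite, and $\underline\gamma\le\overline\gamma$.

\begin{theorem}\label{thm:half}
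If $Z(F)=Z(G)$, then $\underline\gamma=\overline\gamma$.
\end{theorem}

We will take nearly optimal strategies on a long interval $[0,T]$ and fade them into the uniform strategy. Fading creates an error of order $1/T$ along a length of order $T$. In total this is as large as the deficit itself, so it has to be cancelled. The condition on zeros will ensure that whatever a player cannot cancel, the opponent cannot detect.

In the rest of this subsection, $O$ and $o$ refer to $T\to\infty$. Consider functions $v=v_T$ that vanish outside $[0,T]$ and have $\|v\|_2^2=O(T)$. We call $v$ {\em invisible to $F$} if $\|v*\tilde f\|_2^2=o(T)$ for each $f\in F$. Put
\[
W_Fv(y)=\sup\{|\ip{v}{f^s}|:f\in F,\ |s-y|\le D\}.
\]

\begin{lemma}\label{lem:inv}
Suppose $v$ is invisible to $F$. Then $\int W_Fv=o(T)$. If $Z(F)\subseteq Z(G)$, then $v$ is also invisible to $G$.
\end{lemma}

\begin{proof}
Choose a finite $\eps$-net $\mathcal N$, in the $L^2$ norm, inside the set $\{f^s:f\in F,\ |s|\le D\}$. Then
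\[
W_Fv(y)\le\eps\|v\|_{L^2[y-D,y+2D]}+\sum_{h\in\mathcal N}|(v*\tilde h)(y)|.
\]
Hence $\|W_Fv\|_2\le\eps\sqrt{3D}\,\|v\|_2+o(\sqrt T)$. Since $\eps$ is arbitrary and the support of $W_Fv$ has length $O(T)$, the Cauchy--Schwarz inequality gives the first claim.

The measures $T^{-1}|\hat v(\xi)|^2d\xi$ have bounded mass. Let $\theta$ be any vague limit of them as $T\to\infty$. For $f\in F$, the function $|\hat f|^2$ is continuous and vanishes at infinity, so Plancherel's theorem gives $\int|\hat f|^2d\theta=0$. Thus $\theta$ is supported on $Z(F)$, and $\int|\hat g|^2d\theta=0$ for each $g\in G$. As this holds for every limit, $\|v*\tilde g\|_2^2=o(T)$.
\end{proof}

Let $\chi$ equal 1 up to $T/3$, equal 0 from $2T/3$, and be linear in between.

\begin{lemma}\label{lem:cut}
Suppose $Z(F)=Z(G)$. For each large $T$, let $p=\sum_i\mu_i*g_i$ be a finite sum that vanishes outside $[0,T]$, with $g_i\in G$ and non-negative measures $\mu_i$ on $[0,\infty)$. Suppose that
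\begin{enumerate}[(i)]
\item $\sum_i\mu_i(I)=O(1)$, uniformly over intervals $I$ of length 1;
\item $\int p=T+O(1)$;
\item $\ip{p}{f^s}\ge1$ for all $f\in F$ and $0\le s\le T-2D$.
\end{enumerate}
Then there are covering layers of deficit $\int_0^T\chi(1-p)+o(1)$. The same statement holds for packing layers, with $F$ and $G$ exchanged and the inequality in (iii) reversed.
\end{lemma}

\begin{proof}
{\em Step 1: $p$ is close to 1 on average.} Let $u=p-1_{[0,T]}$, which is bounded by (i). For $f\in F$, the function $u*\tilde f$ is bounded, is supported in $[-D,T]$, is non-negative on $[0,T-2D]$, and has integral $O(1)$. So $\|u*\tilde f\|_1=O(1)$. Since $\chi*f-\chi=O(1/T)$, it follows that
\begin{equation}\label{eq:chiu}
\int\chi u=\int\chi\,(u*\tilde f)+O(1)=O(1).
\end{equation}
It also follows that $u$ is invisible to $F$, and hence to $G$. By (i), (ii) and Lemma~\ref{lem:inv},
\[
\|u\|_2^2=\sum_i\int\ip{u}{g_i^s}\,d\mu_i(s)-\int u=O\Big(1+\int W_Gu\Big)=o(T).
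\]
In particular $\|u\|_1=o(T)$.

{\em Step 2: fading.} Form the layer $p_1=\sum_i(\chi\mu_i)*g_i+(1-\chi)*g_0$. The slope of $\chi$ is $O(1/T)$, so on $[0,\infty)$ we can write
\[
p_1=1+\chi u+m/T,
\]
where $m$ is uniformly bounded and is supported in $[T/3,2T/3+D]$.

{\em Step 3: cancelling the visible part of $m$.} We use the iteration of Landweber (1951). Let $h_1,h_2,\ldots$ be a dense sequence in $G$, with repetitions allowed. Put
\[
J=\lfloor\tfrac12\log_2T\rfloor,\qquad k=\sum_{j=1}^J2^{-j}\,h_j*\tilde h_j,\qquad m'=(\delta_0-k)^{*J}*m.
\]
Since $0\le\hat k\le1$, we have $\|m'\|_2\le\|m\|_2$. Also $\|m'\|_\infty\le2^J\|m\|_\infty=O(\sqrt T)$, and $\int m'=2^{-J^2}\int m=o(T)$. The support of $m'$ lies within $JD$ of that of $m$.

Fix $f\in F$. The functions $|\hat f|(1-\hat k)^J$ are continuous, vanish at infinity, and decrease with $J$. They tend to zero pointwise: if $\hat f(\xi)\ne0$, then $\xi\notin Z(G)$, so some $\hat h_j(\xi)$ is non-zero. By Dini's theorem the convergence is uniform. Hence $m'$ is invisible to $F$.

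Telescoping gives $m-m'=k*\sum_{i=0}^{J-1}(\delta_0-k)^{*i}*m$. Therefore
\begin{equation}\label{eq:theta}
\frac{m'-m}{T}=\sum_{j=1}^J\theta_j*h_j,\qquad\sum_{j=1}^J\|\theta_j\|_\infty=O(T^{-1/2}),
\end{equation}
for signed functions $\theta_j$ supported in $[T/4,3T/4]$.

{\em Step 4: restoring the inequalities.} For $f\in F$ and $s\ge0$, write
\[
\ip{\chi u+m'/T}{f^s}=\chi(s)\ip{u}{f^s}+e(f,s).
\]
The first term on the right is non-negative, by (iii). Let $\rho(y)$ be the supremum of $|e(f,s)|$ over $f\in F$ and $|s-y|\le D$. Then $\rho$ is supported in $[T/4,3T/4]$, and
\[
\rho(y)\le O(1/T)\int_{y-D}^{y+2D}|u|+\frac1TW_Fm'(y).
\]
By Steps 1 and 3 and Lemma~\ref{lem:inv}, $\int\rho=o(1)$ and $\|\rho\|_\infty=O(T^{-1/2})$. The function $y\mapsto\ip{g_0^y}{f^s}$ is a probability density on $[s-D,s+D]$, so $\ip{\rho*g_0}{f^s}\ge|e(f,s)|$. Thus
\[
p_2=1+\chi u+m'/T+\rho*g_0
\]
satisfies every covering inequality, and $\Delta(p_2)=-\int\chi u+o(1)$.

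{\em Step 5: restoring non-negativity.} Set $h_0=g_0$ and $\theta_0=\rho$. By~\eqref{eq:theta}, $p_2=p_1+\sum_{j=0}^J\theta_j*h_j$. Let $\eps=\sum_{j=0}^J\|\theta_j\|_\infty=o(1)$, and put
\[
p_3=(1-\eps)p_2+\eps p_*.
\]
This satisfies every covering inequality, and by~\eqref{eq:chiu} it has the required deficit. To see that it is a layer, let $I=[T/4-D,3T/4]$, and add to its representation the expression
\[
\sum_{j=0}^J\|\theta_j\|_\infty\big((1_I*g_0)*h_j-(1_I*h_j)*g_0\big)=0.
\]
Since $1_I*g_0=1$ on $[T/4,3T/4]$, the positive terms absorb the negative parts of the $\theta_j$. The negative terms subtract at most $\eps$ times Lebesgue measure from the coefficient of $g_0$, on a bounded interval, and $\eps p_*$ supplies this amount.

For packing layers, exchange $F$ and $G$, subtract $\rho*f_0$ in Step 4, and use $q_*$ in Step 5.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
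Consider the game in which the players choose translates $f^s$ and $g^t$ supported in $[0,T]$, and the Searcher maximizes $\ip{f^s}{g^t}$. Write its value as $1/N_T$. As in~\eqref{eq:dual}, $N_T$ is the infimum of the masses of covers and the supremum of the masses of packings.

Lebesgue measure on the admissible translates of $f_0$ gives a packing. Lebesgue measure on the admissible translates of $g_0$, increased near both ends as in~\eqref{eq:base}, gives a cover, which we call the standard cover. Both have mass $T+O(1)$, so $N_T=T+O(1)$. Choose a cover $p$ and a packing $q$, with finitely supported measures, of mass $N_T+o(1)$.

We check hypothesis (i) of Lemma~\ref{lem:cut}. Integrating $\ip{p}{f_0^s}\ge1$ over $s$ gives $\int_a^bp\ge b-a-D$ whenever $0\le a\le b\le T$. Applying this to $[0,a]$ and $[b,T]$ gives $\int_a^bp\le b-a+O(1)$, which implies (i) for $p$. For $q$, keep only the translates in the standard cover that start in $[a-D,a+1+D]$. The resulting density has bounded mass, and has inner product at least 1 with each admissible $f^s$ with $s\in[a,a+1]$. Its inner product with $q$ is at most its mass. This proves (i) for $q$.

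Now apply Lemma~\ref{lem:cut} at both ends of $[0,T]$. At the right end the profiles are replaced by their reflections $f(w_f-t)$, which have the same real Fourier zeros. Denote the corresponding constants by $\underline\gamma'$ and $\overline\gamma'$. Since $\chi(t)+\chi(T-t)=1$, we obtain
\[
\underline\gamma+\underline\gamma'\ge T-N_T-o(1),\qquad
\overline\gamma+\overline\gamma'\le T-N_T+o(1).
\]
Together with $\underline\gamma\le\overline\gamma$ and $\underline\gamma'\le\overline\gamma'$, this forces $\underline\gamma=\overline\gamma$.
\end{proof}

The common value does not depend on $f_0$ and $g_0$, since \eqref{eq:weak} holds for any choice of them.

\subsection{Curved Boundaries}\label{sec:curved}

For a unit vector $n$ and a shape $A$, let $f_{A,n}$ be the density of the depth $\max_{a\in A}a\cdot n-X\cdot n$, where $X$ is uniform in $A$. By~\eqref{eq:shape}, the functions obtained from $\cA$ and from $\cB$ are classes of profiles as in Subsection~\ref{sec:half}. We have $|\hat f_{A,n}(\xi)|=|\widehat{\phi_A}(\xi n)|$, so Theorem~\ref{thm:half} applies when the families are matched. We define $\gamma(n)$ to be the value it provides. Throughout, $f_0$ and $g_0$ are the profiles of fixed shapes $A_0\in\cA$ and $B_0\in\cB$.

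\begin{lemma}
For matched families, $\gamma$ is continuous.
\end{lemma}

\begin{proof}
On a totally bounded subset of $L^1$, rigid motions near the identity act uniformly close to the identity. Hence $f_{A,n'}\to f_{A,n}$ in $L^1$ as $n'\to n$, uniformly in $A$.

Take a covering layer for $n$, with depth $R$, and use the same shapes and measures for $n'$. The deficit changes by $o(1)$. The covering inequalities hold up to $o(1)$ for $s\le R+D$, and exactly for larger $s$. Multiplying the measures on $[0,R+2D]$ by a factor $1+o(1)$ restores them. So $\gamma$ is lower semicontinuous. The same argument for packing layers shows that it is upper semicontinuous.
\end{proof}

We next describe how to {\em bend} a layer. Use orthonormal coordinates $(x',t)$, with $t$ increasing in the direction $-n$. Suppose that the domain is locally $\{t\ge\Psi(x')\}$, where $\Psi$ has Lipschitz constant at most $\eta\le1$. In each shape, mark a point with smallest $t$, called its {\em foot}. Given a layer $p=\sum_i\mu_i*g_i$, place translates of the $i$th shape with foot at
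\begin{equation}\label{eq:foot}
(y',\ \Psi(y')+\eta D+s),\qquad\text{with measure }dy'\,d\mu_i(s).
\end{equation}
The offset $\eta D$ keeps these sets inside the domain. The map from $(y',s)$ to the foot preserves volume, so for $s>R$ this is just Lebesgue measure on translates of $B_0$.

Let $\Phi$ be the resulting density, and fix $z'$. If the feet were at $(y',\Psi(z')+s)$ instead, the density would be exactly $p(t-\Psi(z'))$. At bounded distance from the line $x'=z'$, the two positions differ by $O(\eta)$. By~\eqref{eq:shape}, for a ball $B$ centered on that line,
\begin{equation}\label{eq:bend}
\int_B|\Phi(x',t)-p(t-\Psi(z'))|\,dx'\,dt=O(\eta).
\end{equation}
The constant depends on the layer and on the radius of $B$. In particular, if a Hider strategy $H$ has its foot at $(z',\Psi(z')+s)$, then $s\ge0$ and
\begin{equation}\label{eq:test}
\ip{\Phi}{\phi_H}=\ip{p}{f_{H,n}^s}+O(\eta).
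\end{equation}
The same construction applies to Hider layers.

Let $\Phi_0$ be the density given by Lebesgue measure on all translates of $B_0$ contained in $LQ$. Then $0\le\Phi_0\le1$, and $\Phi_0=1$ at the points of $LQ$ farther than $D$ from the boundary.

\begin{lemma}\label{lem:local}
Suppose that $\cA=\cB$ or that $Q$ is a $C^1$ domain. There is a constant $C$ with the following property. For all large $L$ and every unit ball, some Searcher density on $LQ$ of mass at most $C$ has inner product at least 1 with $\phi_H$, for every Hider strategy $H$ meeting the ball.
\end{lemma}

\begin{proof}
Suppose $\cA=\cB$. Among the Hider strategies meeting the ball, take a maximal collection whose pairwise symmetric differences have volume at least $\alpha$. Its size is bounded, by total boundedness. Each $H$ meeting the ball overlaps some member in volume at least $\alpha/2$. So it suffices to give each member weight $2\alpha$.

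Suppose $Q$ is a $C^1$ domain. If $H$ is farther than $D$ from the boundary, then $\ip{\Phi_0}{\phi_H}=1$. Otherwise, use coordinates at a boundary point near $H$, where $\eta\to0$ uniformly as $L\to\infty$. Near $H$, the density $\Phi_0$ dominates the bent version of the layer $1_{[0,\infty)}*g_0$. By~\eqref{eq:test},
\[
\ip{\Phi_0}{\phi_H}\ge\tfrac12\int_0^{t_0}f_{B_0,n}-O(\eta),
\]
where $t_0$ and the implied constant can be chosen independently of $n$. The integral is positive and continuous in $n$. So for large $L$ we have $\ip{\Phi_0}{\phi_H}\ge\kappa$ for all $H$, with $\kappa>0$ fixed. Keep the translates that come within $D$ of the ball, and divide their measure by $\kappa$.
\end{proof}

What remains is a patching argument of the kind familiar from the study of surface energies.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a small $\eps>0$. Constants in $O(\eps)$ terms will depend only on $Q$ and the families.

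{\em Patches.} Near almost every $z\in\partial Q$, the boundary is a graph over the tangent plane whose Lipschitz constant tends to 0 as the neighborhood shrinks. For a convex body this holds at every point of differentiability. For each such $z$, choose a covering layer and a packing layer for $n(z)$, with deficits within $\eps$ of $\gamma(n(z))$. Then choose $\eta\le\eps$ so small that all the $O(\eta)$ terms below, for these layers, are at most $\eps$. We also require $\gamma$ to vary by at most $\eps$ over the normals of a graph of slope at most $\eta$.

By the Vitali covering theorem, finitely many disjoint balls, each centered at such a point and contained in its neighborhood, cover all but $\eps$ of the boundary. Inside the $j$th ball, take the part $\Gamma_j$ of the boundary lying over a slightly smaller open disc $U_j$ of the tangent plane. Let $n_j$ be the normal at the center. We can do this so that the closure of $\Gamma_j$ is interior to the ball, and the compact set $E=\partial Q\setminus\bigcup_j\Gamma_j$ satisfies
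\[
\sigma(E)=O(\eps),\qquad\sum_j\gamma(n_j)|U_j|=\int_{\partial Q}\gamma\,d\sigma+O(\eps).
\]
Here $|U_j|$ denotes $(d-1)$-dimensional volume.

Let $X$ consist of the points within $2D$ of $LE$, together with the points within $R'$ of the rim of some $L\Gamma_j$. The constant $R'$ is chosen large compared with $D$ and the depths of the finitely many layers in use. The neighborhoods of the rims can be covered by $o(L^{d-1})$ unit balls. For large $L$, the neighborhood of $LE$ can be covered by $O(\eps L^{d-1})$ unit balls. This is because each unit ball centered on $\partial(LQ)$ contains an amount of surface bounded below, while the surface measure of the $1/L$-neighborhood of $E$ tends to $\sigma(E)$.

{\em A cover.} Start with the measure defining $\Phi_0$. For each $j$, delete the translates whose feet have the form~\eqref{eq:foot} with $y'\in LU_j$ and $-\eta D\le s\le R$. In their place insert the bent covering layer, restricted to $y'\in LU_j$ and $s\le R$. Call the new density $\Phi$.

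On $LQ\setminus X$ we have $\Phi=1$, except within depth $R+3D$ over the patches, where $\Phi$ agrees with the bent layer. By~\eqref{eq:bend}, the column of this depth over each unit cube of $LU_j$ away from the rim contributes $\Delta(p)+O(\eta)$ to $\int_{LQ}(1-\Phi)$. Near the rims, $\Phi$ is bounded independently of $L$. On the rest of $X$ it equals $\Phi_0$. So for large $L$,
\begin{equation}\label{eq:mass}
\int\Phi=L^d|Q|-L^{d-1}\Big(\int_{\partial Q}\gamma\,d\sigma+O(\eps)\Big).
\end{equation}

Let $H$ be a Hider strategy that misses $X$. Either $\Phi=1$ on $H$, or $H$ lies at bounded depth over a patch, and then $\ip{\Phi}{\phi_H}\ge1-O(\eta)$ by~\eqref{eq:test}. Multiplying the measure over each patch by $1+O(\eta)$, down to a bounded depth, secures the covering inequality for all such $H$. For the strategies that meet $X$, add the density of Lemma~\ref{lem:local} for each unit ball in the covering of $X$. These changes add mass $O(\eps L^{d-1})$. We obtain a cover that satisfies~\eqref{eq:mass}.

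{\em A packing.} Make the same construction from $A_0$ and the packing layers. Divide the measure over each patch by $1+O(\eta)$, down to a bounded depth. This secures the packing inequality for every Searcher strategy that misses $X$. Then delete all Hider sets that come within $D$ of $X$, which secures it for the others. These changes remove mass $O(\eps L^{d-1})$. We obtain a packing that satisfies~\eqref{eq:mass}.

Since $\eps$ was arbitrary, \eqref{eq:dual} gives~\eqref{eq:main}.
\end{proof}

The proof also describes strategies that are optimal to second order. In the interior each player translates a single shape uniformly. In a layer of bounded depth, each plays a nearly optimal strategy of the half-line game for the local normal.

\subsection{The Boundary Term}\label{sec:gamma}

We now determine the sign of $\gamma$ in several cases, and its value in some. We call a profile {\em non-increasing} if it is non-increasing on $[0,\infty)$.

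\begin{theorem}\label{thm:gamma}
Let the families be matched, and take all profiles in a fixed direction $n$.
\begin{enumerate}[(i)]
\item If some Searcher shape has a non-increasing profile, then $\gamma(n)\ge0$. If some Hider shape has one, then $\gamma(n)\le0$.
\item If $\cA=\cB$, then $\gamma(n)\ge0$. If both families consist of the translates of one convex body, then $\gamma(n)=0$ if and only if its profile is non-increasing.
\item Suppose both families consist of the translates of one shape, with profile $f$. If $g$ is any non-increasing profile with $|\hat g|=|\hat f|$, then $\gamma(n)=\int t\,(f(t)-g(t))\,dt$.
\end{enumerate}
\end{theorem}

\begin{proof}
For part (i), let $g$ be a non-increasing profile, taken right-continuous. Then $g/g(0)$ is the tail function of a probability distribution $\zeta$ on $(0,D]$. Let $\mu=g(0)^{-1}\sum_{j\ge0}\zeta^{*j}$. If $\tau_0=0,\tau_1,\ldots$ are the times of the renewal process with increments $\zeta$, then
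\[
(\mu*g)(t)=\sum_{j\ge0}\Pr(\tau_j\le t<\tau_{j+1})=1\qquad(t\ge0).
\]
Restricting $\mu$ to $[0,T-D]$ gives a density that equals 1 on $[0,T-D]$. It satisfies the hypotheses of Lemma~\ref{lem:cut}, with equality in (iii). So the player who owns $g$ has covering or packing layers, respectively, of deficit $o(1)$.

For part (ii), let $q$ be a packing layer. Since the families are equal, we can integrate the packing inequalities against the measures defining $q$, which gives $\int q(1-q)\ge0$. Hence
\[
\Delta(q)\ge\int_0^\infty(1-q)^2\ge0.
\]
Now let $f$ be the profile of a convex body. If $f$ is non-increasing, then $\gamma(n)=0$ by part (i). Conversely, suppose $\gamma(n)=0$. Then there are layers $\mu_k*f$ with $\int_0^\infty(1-\mu_k*f)^2\to0$. The $\mu_k$ are locally bounded, so they have a vague limit $\mu$ along a subsequence, and $\mu*f=1$ almost everywhere on $[0,\infty)$. Letting $t\downarrow0$ in this equation gives $\mu(\{0\})f(0+)=1$. We also have $\mu(\{0\})f\le\mu*f=1$, so $f\le f(0+)$. For $d\ge2$, the Brunn--Minkowski theorem says that $f^{1/(d-1)}$ is concave on its support, so $f$ is non-increasing. For $d=1$ it is constant on its support.

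For part (iii), the layer $\mu*f$ is covering if and only if $\mu*f*\tilde f\ge1$ on $[0,\infty)$. This depends on $f$ only through $|\hat f|$, so the same measures $\mu$ give covering layers for $f$ and for $g$. Moreover,
\[
\Delta(\mu*f)=R-\mu([0,R])+\int tf(t)\,dt.
\]
The values of the two half-line games therefore differ by $\int t(f-g)$. The value for $g$ is 0, by the proof of part (i).
\end{proof}

For intervals of length 1 in $[0,L]$, Theorem~\ref{thm:gamma} gives $\gamma=0$. This agrees with the exact solution of Gerum and Lidbetter (2025), which in our notation reads
\begin{equation}\label{eq:GL}
L-N=\frac{(L-k)(k+1-L)}{2k+1-L},\qquad k=\lfloor L\rfloor.
\end{equation}
For translates of a convex body with $d\ge2$, however, $\gamma(n)=0$ requires the face with normal $n$ to be a largest section in that direction. Such a face has area at least $\alpha/D$, so only finitely many directions qualify. For a ball none does, and the boundary helps the Searcher by an amount proportional to its area.

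Rotations can remove this advantage. If $d\ge2$ and each player uses the congruent copies of a simplex or of a box, of any sizes, then $\gamma=0$ by part (i). There is then no surface term on any $C^1$ domain.

For an explicit non-zero term, let both players use translates of the cross formed by five unit squares, in $[0,L]^2$. In each axis direction its profile has heights $(1,3,1)/5$ on three unit steps. Let $r=(3-\sqrt5)/2$, so that $r+1/r=3$. For $|z|=1$ we have $|1+3z+z^2|=|1+rz|^2/r$. So part (iii) applies with the decreasing heights $(1,2r,r^2)/(1+r)^2$. It gives $\gamma=(1-r)/(1+r)=1/\sqrt5$, and
\[
N([0,L]^2)=L^2-\frac{4}{\sqrt5}\,L+o(L).
\]

\section{Alignment Games with Boxes of Fixed Volume}\label{sec:box}

We now let $Q=[0,1]^d$, and let the players choose arbitrary axis-parallel boxes in $Q$ of volumes $\alpha$ and $\beta$. A random box of volume $\alpha$ is {\em uniform} if it contains almost every point of $Q$ with probability $\alpha$.

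\begin{theorem}\label{thm:box}
There is an $\alpha_0>0$ such that, for every $d\ge2$ and $0<\alpha\le\alpha_0$, there is a uniform random box of volume $\alpha$. For $\alpha,\beta\le\alpha_0$ these strategies are optimal, and the value of the game is
\[
c\beta(1-\alpha)+\pi\alpha(1-\beta).
\]
\end{theorem}

By~\eqref{eq:GL}, the conclusion fails for $d=1$ whenever $\alpha=\beta$ and $1/\alpha$ is not an integer. Some bound on the volume is needed as well, since all boxes of a given volume $\alpha>1/2$ contain a common neighborhood of the center.

The plan is to tile most of a square exactly, in a random way. What is left over will have a smooth average, which we can represent with three rectangles of incommensurable proportions. The following lemma is a known type of deconvolution identity, connected with the three squares theorem. We include a proof.

\begin{lemma}\label{lem:three}
For $i=1,2,3$, let $R_i$ be an axis-parallel rectangle of width $\sqrt i$ and height $1/\sqrt i$. There are compactly supported distributions $\kappa_i$ on $\R^2$ such that $\sum_i\kappa_i*1_{R_i}=\delta_0$.
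\end{lemma}

\begin{proof}
First let $a,b>0$, with $b/a$ a quadratic irrational. We find compactly supported distributions $u$ and $v$ on $\R$ with
\begin{equation}\label{eq:bezout}
u*1_{[0,a]}+v*1_{[0,b]}=\delta_0.
\end{equation}
Since $b/a$ is badly approximable, the $k$th Fourier coefficient of $1_{[0,b]}$ on $\R/a\mathbb Z$ has modulus at least a constant times $1/(1+k^2)$. So there is an $a$-periodic distribution $v_0$ with $v_0*1_{[0,b]}=\sum_k\delta_{ka}$. Let $v=\psi v_0$, where $\psi$ is a smooth function of compact support whose translates by $a\mathbb Z$ sum to 1. The translates of $e=\delta_0-v*1_{[0,b]}$ by $a\mathbb Z$ then sum to 0. Hence $w=\sum_{k\ge0}e(\cdot-ka)$ has compact support, and $e=w-w(\cdot-a)=w'*1_{[0,a]}$. Take $u=w'$.

Apply~\eqref{eq:bezout} horizontally to each of the three pairs of widths, and vertically to each of the three pairs of heights. Convolve the six identities and expand. Every term contains at least two different widths and at least two different heights. It therefore contains both the width and the height of some $R_i$, and so has $1_{R_i}$ as a convolution factor.
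\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:box}]
A uniform strategy has expected overlap $\alpha\beta$ with every strategy of the opponent, so the second statement follows from the first. Taking products with $[0,1]^{d-2}$ reduces the first to $d=2$.

Rescale so that $Q=[0,10]^2$. Let $\mathcal C$ be the cone of functions $\int1_R\,d\mu(R)$, where $\mu$ is a finite non-negative measure on the axis-parallel rectangles of area $\alpha$ in $Q$. We must show that $1_Q\in\mathcal C$ for all small $\alpha$. By slicing, $\mathcal C$ contains the indicator of any axis-parallel rectangle in $Q$ whose area is a multiple of $\alpha$.

{\em Step 1: a moving layout.} For $(x,y)$ near $(1,1)$, let $M=[x,x+5]\times[y,y+5]$. Around $M$ place the eight rectangles of Table~\ref{tab:layout}. Taken in order, each has one new coordinate, which is determined by its prescribed area.

\begin{table}[ht]
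\centering
\caption{The eight rectangles. Values and gradients are taken at $(x,y)=(1,1)$.}\label{tab:layout}
\begin{tabular}{lccc}
\toprule
Rectangle & Area & New coordinate & Gradient\\
\midrule
$[0,x]\times[0,Y_1]$ & 8 & $Y_1=8$ & $(-8,0)$\\
$[0,X_1]\times[Y_1,10]$ & 14 & $X_1=7$ & $(-28,0)$\\
$[X_1,10]\times[Y_2,10]$ & 15 & $Y_2=5$ & $(140/3,0)$\\
$[x,X_2]\times[0,y]$ & 6 & $X_2=7$ & $(1,-6)$\\
$[X_2,10]\times[0,Y_3]$ & 9 & $Y_3=3$ & $(1,-6)$\\
$[X_3,10]\times[Y_3,Y_2]$ & 4 & $X_3=8$ & $(137/3,6)$\\
$[x,X_4]\times[y+5,Y_1]$ & 2 & $X_4=2$ & $(5,1/2)$\\
$[x+5,X_2]\times[y,Y_4]$ & 1 & $Y_4=2$ & $(0,7)$\\
\bottomrule
\end{tabular}
\end{table}

These rectangles and $M$ have disjoint interiors. The rest of $Q$ is the polygon with vertices
\begin{gather*}
(x+5,Y_4),\ (X_2,Y_4),\ (X_2,Y_3),\ (X_3,Y_3),\ (X_3,Y_2),\\
(X_1,Y_2),\ (X_1,Y_1),\ (X_4,Y_1),\ (X_4,y+5),\ (x+5,y+5).
\end{gather*}
At $(x,y)=(1,1)$ it lies in $[2,8]^2$, and both coordinates of every vertex have non-zero gradient.

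At each vertex $(X,Y)$, remove from the polygon a small rectangle with a corner at that vertex. Its area is $a=1/25$, and its width $s$ is a new parameter close to $1/5$, one for each vertex. At a convex vertex we use the one quadrant available. At a reflex vertex we use a quadrant adjacent to the missing one. The ten small rectangles are disjoint. In both cases the old vertex disappears, and is replaced by three vertices of the form
\[
(X\pm s,\,Y),\qquad(X,\,Y\pm a/s),\qquad(X\pm s,\,Y\pm a/s).
\]
As functions of $(x,y,s)$, the first two have derivatives of rank 2, because $\nabla Y$ and $\nabla X$ are non-zero. For the third, the derivative in $s$ is $(\pm1,\mp a/s^2)$, which is parallel to a given non-zero vector for at most one $s>0$. So we can choose the base value of $s$ to give rank 2 here as well. Call the remaining polygon $K$.

Finally, round the areas of the eighteen rectangles to multiples of $\alpha$. As $\alpha\to0$, the coordinate functions converge, with all their derivatives, to the unrounded ones. So the layout and the rank conditions persist, for all small $\alpha$, on a fixed neighborhood of the base parameters.

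{\em Step 2: averaging.} Let $\phi_i$ be the uniform probability density on the rectangle $\sqrt\alpha\,R_i$, centered at the origin. Choose the parameters independently within the neighborhood just fixed. Give each width $s$ a fixed smooth density. Give $(x,y)$ the density $\theta*\phi_1*\phi_2*\phi_3$, where $\theta$ is a fixed smooth density concentrated near $(1,1)$. Taking expectations in the partition of $Q$ gives
\begin{equation}\label{eq:avg}
1_Q=\Sigma+m*\phi_1*\phi_2*\phi_3+\rho,
\end{equation}
where $\Sigma\in\mathcal C$ comes from the eighteen rectangles, $m=1_{[0,5]^2}*\theta$, and $\rho=\mathbb E\,1_K$.

The indicator of $K$ is a fixed signed sum of indicators of quadrants, one at each vertex. Each vertex is the image of the parameters under a map of rank 2, so it has a smooth density of compact support. Hence $\rho$ is smooth. Each of its derivatives is bounded uniformly in $\alpha$, because this is true of the density of the parameters, and the maps converge to maps of rank 2.

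Now average~\eqref{eq:avg} over the four symmetries generated by reflection in the two midlines of $Q$, keeping the same notation. With the parameters sufficiently concentrated, $\rho$ is supported in $[1.5,8.5]^2$ and $m$ is supported in $[0.9,9.1]^2$. Moreover, $m$ was equal to 1 on $[1.1,5.9]^2$ before averaging, so now $m\ge1/4$ on $[1.1,8.9]^2$. Since convolution commutes,
\[
m*\phi_1*\phi_2*\phi_3=\sum_{i=1}^3m_i*\phi_i,\qquad m_i=\tfrac13\,m*\phi_j*\phi_k\quad(\{i,j,k\}=\{1,2,3\}).
\]
For small $\alpha$, each $m_i$ is at least $1/12$ on $[1.2,8.8]^2$.

{\em Step 3: absorbing the remainder.} Every derivative of $e=\rho-\rho*\phi_1$, including $e$ itself, is $O(\sqrt\alpha)$. Rescale Lemma~\ref{lem:three} by the factor $\sqrt\alpha$ and convolve with $e$. This gives $e=\sum_i\tau_i*\phi_i$, where the $\tau_i$ are smooth functions supported within $O(\sqrt\alpha)$ of the support of $\rho$. The distributions $\kappa_i$ have some finite order $\ell$, so
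\[
\|\tau_i\|_\infty\le C\sum_{|\nu|\le\ell}\alpha^{|\nu|/2}\|\partial^\nu e\|_\infty=O(\sqrt\alpha).
\]
For small $\alpha$ we therefore have $m_i+\tau_i\ge0$ everywhere. So each term of
\[
1_Q=\Sigma+\rho*\phi_1+\sum_{i=1}^3(m_i+\tau_i)*\phi_i
\]
belongs to $\mathcal C$.
\end{proof}

The rectangles of area $\alpha$ in the unit square form a connected family. Theorem~\ref{thm:box} and the intermediate value theorem therefore give a chord theorem with no arithmetic restriction. For every $\alpha\le\alpha_0$, every integrable real function of mean zero on the square has integral zero on some axis-parallel rectangle of area $\alpha$.

The use of infinitely many rectangles is essential.

\begin{proposition}
In the unit square, a uniform random rectangle of area $\alpha$ with finite support exists if and only if $1/\alpha$ is an integer.
\end{proposition}

\begin{proof}
If $1/\alpha$ is an integer, use parallel strips. Conversely, suppose $\sum_jw_j1_{S_j}=1_Q$ almost everywhere, for finitely many rectangles $S_j$ of area $\alpha$. This is a finite linear system in the $w_j$ with integer coefficients, so it has a rational solution. Integrating shows that $\alpha$ is rational.

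If $1/\alpha$ is not an integer, some prime divides the numerator of $\alpha$. Extend the valuation at that prime to a valuation $v$ on $\R$, as in Monsky (1970). Since $v(\alpha)>0$, each $S_j$ has a side whose length has positive valuation. Let $\psi(x)=1$ if $v(x)>0$, including $x=0$, and let $\psi(x)=0$ otherwise. Then $\psi(x)=\psi(x')$ whenever $v(x'-x)>0$. Assign to $[x,x']\times[y,y']$ the number
\[
(\psi(x')-\psi(x))(\psi(y')-\psi(y)).
\]
This is additive under subdivision, so it extends linearly to step functions. It is 0 on each $S_j$ and 1 on $Q$, a contradiction.
\end{proof}

\section{Conclusions}

The effect of a boundary on an alignment game depends on how much freedom the players have. With translates of a single convex body it is typically of surface order and favors the Searcher. With rotations the surface term can vanish. With small boxes of free proportions in a cube the effect disappears entirely. Table~\ref{tab:summary} collects these cases.

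\begin{table}[ht]
\centering
\caption{Volume minus effective volume for large $L$, in dimension $d\ge2$.}\label{tab:summary}
\small
\begin{tabular}{lll}
\toprule
Shapes & Domain $Q$ & $|LQ|-N(LQ)$\\
\midrule
Matched families & $C^1$ & $L^{d-1}\int\gamma\,d\sigma+o(L^{d-1})$\\
Equal families & $C^1$ or convex & the same, with $\gamma\ge0$\\
Translates of one strictly convex body & $C^1$ or convex & the same, with $\gamma>0$\\
Congruent copies of simplices or boxes & $C^1$ & $o(L^{d-1})$\\
Translates of the five-square cross & unit square & $4L/\sqrt5+o(L)$\\
All axis-parallel boxes of given volumes & cube & exactly 0\\
\bottomrule
\end{tabular}
\end{table}

Several questions remain. Theorem~\ref{thm:main} does not cover unmatched families, such as balls of different radii, for which distant parts of the boundary may interact. We have no closed form for $\gamma$ for equal discs, although we have shown that it is positive. Finally, our proof gives no numerical value for $\alpha_0$, and it would be interesting to know exactly which areas admit a uniform random rectangle.

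\section*{References}
\small
\begin{description}
\item Akopyan, A. and Karasev, R. (2013). Cutting the same fraction of several measures. {\em Discrete \& Computational Geometry}, 49.
\item Artstein-Avidan, S. and Slomka, B. A. (2015). On weighted covering numbers and the Levi--Hadwiger conjecture. {\em Israel Journal of Mathematics}, 209.
\item Baston, V. J., Bostock, F. A. and Ferguson, T. S. (1989). The number hides game. {\em Proceedings of the American Mathematical Society}, 107.
\item Berenstein, C. A. and Taylor, B. A. (1977). The ``three squares'' theorem for continuous functions. {\em Archive for Rational Mechanics and Analysis}, 63.
\item Garrec, T. (2019). Continuous patrolling and hiding games. {\em European Journal of Operational Research}, 277.
\item Gerum, P. C. L. and Lidbetter, T. (2025). Alignment games. arXiv preprint.
\item Gimperlein, H. and Goffeng, M. (2021). On the magnitude function of domains in Euclidean space. {\em American Journal of Mathematics}, 143.
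\item Javaheri, M. (2007). Chord theorems on graphs. arXiv:math/0702805.
\item Landweber, L. (1951). An iteration formula for Fredholm integral equations of the first kind. {\em American Journal of Mathematics}, 73.
\item L\'evy, P. (1934). Sur une g\'en\'eralisation du th\'eor\`eme de Rolle. {\em Comptes Rendus de l'Acad\'emie des Sciences}, 198.
\item Machado, F. C. and Robins, S. (2023). The null set of a polytope, and the Pompeiu property for polytopes. {\em Journal d'Analyse Math\'ematique}, 150.
\item Monsky, P. (1970). On dividing a square into triangles. {\em American Mathematical Monthly}, 77.
\item Ruckle, W. H. (1983). {\em Geometric Games and Their Applications}. Pitman.
\item Williams, S. A. (1981). Analyticity of the boundary for Lipschitz domains without the Pompeiu property. {\em Indiana University Mathematics Journal}, 30.
\end{description}

\end{document}
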